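# Model Selection with the Bethe Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for sparse networks are often compared by replacing each intractable log-likelihood with the Bethe approximation computed by belief propagation. In such a comparison at least one model is wrong, and for a wrong model the approximation can be too large by an amount proportional to the number of nodes $n$. We prove that this error never overturns the truth. For ordinary and degree-corrected block models of bounded average degree, the Bethe likelihood, maximized over all beliefs, sums over graphs to at most $e^{o(n)}$. Hence, up to $o(n)$, the Bethe log-likelihood of any block model lies between its own log-likelihood and that of the model which generated the data. The result holds for any number of blocks and any signal strength, without assumptions of convexity, replica symmetry or recoverability of the labels. It follows that the Bethe variational principle is exact for the true model, and that no fixed point of belief propagation finds spurious evidence of order $n$ for communities. The proof rests on a Jensen inequality for the Bethe entropy of a random graph.

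## 1. Introduction

The stochastic block model (Holland et al., 1983) and its degree-corrected extension (Karrer & Newman, 2011) explain a network through latent labels on its nodes. When the average degree is bounded the labels cannot be recovered, and the likelihood is a sum over exponentially many assignments. Decelle et al. (2011) proposed approximating it by the Bethe free energy, and Yan et al. (2014) used this approximation to choose between the two models. Zhang & Moore (2014) use similar comparisons to decide whether a network has communities at all.

The Bethe approximation is a lower bound for log-supermodular models (Ruozzi, 2012), but in general it is not a bound in either direction. The cavity method predicts that it is exact when the fitted model generated the data. Versions of this prediction have been proved under a convexity condition (Coja-Oghlan et al., 2018) and for two symmetric blocks (Abbe et al., 2021; Yu & Polyanskiy, 2024); see also Dominguez & Mourrat (2024). Free energies of other models have been analyzed under uniqueness, replica symmetry or spectral conditions (Dembo et al., 2013; Coja-Oghlan & Perkins, 2018; Montanari & Ren, 2026).

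These results do not justify model selection. A misspecified posterior can be a spin glass, and its Bethe approximation can be far too generous. Moreover, the beliefs are $O(n)$ free parameters fitted to the graph, which is the situation in which Yan et al. found classical asymptotics to fail. Nothing has ruled out a wrong model with a well-chosen fixed point scoring higher than the truth.

We rule this out, by showing that the maximized Bethe likelihood has total mass at most $e^{o(n)}$. In coding terms it satisfies Kraft's inequality, as the maximized likelihood of a finite-dimensional family does (Shtarkov, 1987).

For beliefs that are point masses, our basic estimate reduces to the first-moment entropy inequalities for random graphs (Bowen, 2010; Bordenave & Caputo, 2015; Backhausz & Szegedy, 2018; Backhausz et al., 2022). For general beliefs, a first-moment count loses a term of order $n$. The nearest results we know concern dense Gaussian models. Belius (2022) bounds the free energy by the maximum of the Thouless–Anderson–Palmer functional, and Fan et al. (2021) and Celentano et al. (2023) identify the global optimum of that functional in a well-specified model with strong signal.

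## 2. Poisson Block Models

### 2.1 The likelihood

Each node $u$ independently draws a label $g_u\in\{1,\dots,k\}$ from $\gamma$. The number of edges between $u$ and $v$ is Poisson with mean $\theta_u\theta_v\omega_{g_ug_v}/n$, halved for loops. The ordinary model has $\theta_u\equiv1$.

Fix $k$ and a constant $C_0$. Let $\Theta$ be the set of $(\gamma,\omega)$ with all entries in $[1/C_0,C_0]$. Call a vector *moderate* if its sum of squares is at most $C_0n$.

Write $d$ for the degree sequence of a graph $a$, $m$ for its number of edges, and $P_0(\cdot\mid d)$ for the configuration model, with expectation $E_0$. The likelihood of a block model $Q$ factors as

$$
Q(a)=c(d)\,P_0(a\mid d)\,Z(a),\qquad 
Z(a)=\sum_g\prod_u\gamma_{g_u}\prod_{uv\in a}\omega_{g_ug_v}\;e^{-x^{T}\omega x/2n}. \tag{1}
$$

Here $x_r=\sum_{u:g_u=r}\theta_u$, and $c(d)$ is $\prod_u\theta_u^{d_u}$ times a factor free of the parameters. The probability of the degree sequence is therefore $Q(d)=c(d)E_0Z$.

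### 2.2 The Bethe likelihood

A set of beliefs consists of a law $p_u$ for the label of each node and, for each edge $e=uv$, a law $p_e$ on pairs with marginals $p_u$ and $p_v$. Write $H$ for entropy, $I(p_e)$ for the mutual information under $p_e$, and $x=\sum_u\theta_up_u$. Define

$$
\log Z^B(a)=\max_p\Big\{\sum_u\langle p_u,\log\gamma\rangle+\sum_e\langle p_e,\log\omega\rangle-\frac{x^T\omega x}{2n}+\sum_uH(p_u)-\sum_eI(p_e)\Big\}. \tag{2}
$$

The *Bethe likelihood* $Q^B(a)$ is (1) with $Z^B$ in place of $Z$.

Fixed points of belief propagation are stationary points of the expression in (2), and the algorithm reports its value there (Yedidia et al., 2005). An upper bound on $Q^B$ thus covers every fixed point, however it was found.

Call a model *balanced* if all blocks have the same mean degree, that is, $\omega\gamma=\mu\mathbf 1$. In a balanced ordinary model, the beliefs $p_u=\gamma$ attain the Erdős–Rényi log-likelihood, up to $o(n)$, on an Erdős–Rényi graph of mean degree $\mu$. If the model has strong communities, its actual log-likelihood is smaller by order $n$. So $Q^B$ can be exponentially larger than $Q$.

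## 3. Model Selection

### 3.1 The main results

**Theorem 1.** *Uniformly over $(\gamma,\omega)\in\Theta$ and over moderate $\theta$ and $d$,*

$$
\sum_{a\text{ with degrees }d}Q^B(a)\le e^{o(n)}\,Q(d). \tag{3}
$$

*Consequently, for fixed moderate $\theta$, the sum of $\sup_\Theta Q^B(a)$ over all graphs with moderate degrees is at most $e^{o(n)}$.*

Say that a law $P$ is *spread* if $P(a\mid d)\le e^{O(n)}P_0(a\mid d)$ whenever $\sum_ud_u^2=O(n)$. By (1), every block model with positive affinities is spread.

**Theorem 2.** *Let $A$ have any law $P$ under which $\sum_ud_u^2=O_P(n)$. Let $\theta$ be moderate, possibly depending on $d$. Uniformly over $\Theta$,*

$$
\log Q^B(A)\le\log P(A)+\log\frac{Q(d)}{P(d)}+o_P(n). \tag{4}
$$

*If $\theta$ is nonrandom and $P$ is spread, then, uniformly over $\Theta$,*

$$
\log Q(A)-o_P(n)\;\le\;\log Q^B(A)\;\le\;\log P(A)+o_P(n). \tag{5}
$$

*The left inequality of (5) also holds when $\theta$ depends on $d$, and the right inequality holds without $P$ being spread.*

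The proofs are in the Appendix. Taking $Q=P$ shows that the global maximum in (2) gives the log-likelihood of the true model, up to $o_P(n)$, at every parameter value.

### 3.2 Nested families

Let $\mathcal M_0\subset\mathcal M_1$ be families of ordinary block models, each a subset of finitely many sets $\Theta$. This includes degree correction when the $\theta_u$ are random effects with finitely many positive values, since the pairs $(g_u,\theta_u)$ can serve as labels. Let $\Lambda$ be the log-ratio of the maximized likelihoods, and $\Lambda^B$ its Bethe counterpart.

**Corollary 1.** *Suppose $P\in\mathcal M_1$. Then $\Lambda^B\le\Lambda+o_P(n)$. If $P\in\mathcal M_0$, then $\Lambda^B=o_P(n)$. If $P$ has more distinct expected degrees than any member of $\mathcal M_0$ has blocks, then $\Lambda^B\ge cn$ with probability tending to one, for some $c>0$.*

*Proof.* By (5), both maximized log-likelihoods over $\mathcal M_1$ equal $\log P(A)+o_P(n)$. The first two claims follow from (5) applied to $\mathcal M_0$.

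For the third, Poisson mixtures are identifiable, so by compactness the limiting degree law of $P$ is bounded away from those of $\mathcal M_0$. Degree frequencies concentrate exponentially. Hence some set of degree sequences has $P$-probability tending to one and $Q$-probability at most $e^{-3cn}$ for all $Q\in\mathcal M_0$. Markov's inequality, applied on a parameter grid of polynomial size, gives $\sup_{\mathcal M_0}Q(d)/P(d)\le e^{-2cn}$ with probability tending to one. Now use (4). ∎

### 3.3 Estimated degree parameters

Now put $\hat\theta_u=d_u/\bar d$, where $\bar d$ is the mean degree. Let $Q_1$ be the one-block model with $\theta=\hat\theta$ and $\omega=\bar d$. The Bethe evidence for communities, and the Bethe statistic for degree correction, are

$$
T=\log\frac{\sup_\Theta Q^B_{\hat\theta}(A)}{Q_1(A)},\qquad 
\Lambda^B=\log\frac{\sup_\Theta Q^B_{\hat\theta}(A)}{\sup_\Theta Q^B_{\theta\equiv1}(A)}.
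$$

**Corollary 2.**

*(a) Under the configuration model with moderate degrees and $\bar d$ bounded below, $\mathrm{pr}(T>tn)\le e^{-tn+o(n)}$.*

*(b) Under a balanced model $P$ in $\Theta$, with moderate $\theta$ of mean one,*
$$T=\log\{P(A\mid d)/P_0(A\mid d)\}+o_P(n).$$

*(c) If also $\theta\equiv1$, then $\Lambda^B=\sum_ud_u\log(d_u/\bar d)+o_P(n)$.*

To leading order, then, $T$ is the Neyman–Pearson statistic of someone who knows all the parameters. Part (c) gives the leading term of the formula of Yan et al. (2014) for the statistic they compute, without their assumption that the posteriors concentrate on one assignment.

*Proof.* Given the labels and the edge counts between blocks, the degrees in each block are multinomial. By Stirling's formula, every $Q(d)$ is therefore at most $n^{O(1)}\prod_ue^{-d_u}d_u^{d_u}/d_u!$, and $Q_1(d)$ attains this product up to a polynomial factor. So (3) gives $E_0e^T\le e^{o(n)}$, which proves (a).

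For (b), let $Z_\theta$ and $Z_{\hat\theta}$ use the true $(\gamma,\omega)$, and let $Z_1=\bar d^{\,m}e^{-m}$. The true posterior concentrates on labelings for which $x/n\to\gamma$, whether $x$ is computed from $\theta$ or from $\hat\theta$. Hence $Z_\theta\le e^{o_P(n)}Z_{\hat\theta}$. Inequality (B3) below, with $\bar p_u=\gamma$ and $q_{rs}=\gamma_r\gamma_s\omega_{rs}/\mu$, gives $E_0Z_\theta\ge e^{-o_P(n)}Z_1$. By Theorem 2, up to $o_P(n)$,

$$
\log\frac{Z_\theta}{Z_1}\le\log\frac{Z_{\hat\theta}}{Z_1}\le T\le\log\frac{Z_\theta}{E_0Z_\theta}\le\log\frac{Z_\theta}{Z_1}.
$$

Since $Z_\theta/E_0Z_\theta=P(A\mid d)/P_0(A\mid d)$, this proves (b). For (c), combine $T=\log(Z_\theta/Z_1)+o_P(n)$ with (1) and (5). ∎

### 3.4 Analysis of the Bethe entropy

The Bethe entropy, formed by the last two sums in (2), is not concave. For instance, averaging the two magnetized states of a ferromagnet lowers it. The main step of our proof, Theorem 3 below, shows that on a random graph such failures need a mixture with a direction of variance of order $n$. Every other mixture obeys Jensen's inequality up to $o(n)$.

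Theorem 1 then follows by revealing the graph in small batches of edges and tracking the conditional mean of the optimal beliefs. Each batch can raise the Bethe entropy only to the extent that its edges were predictable from the earlier ones.

To prove Theorem 3 we take a nearly worst counterexample and hide a few of its edges. Extremality forces an observer to know either almost nothing about the mixture or almost everything. We then show that messages passed across the hidden edges would compress the least informative description that suffices to know almost everything.

We borrow the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). We also borrow the idea of trading edges for messages from the interpolation method (Franz & Leone, 2003).

## 4. Conclusion

The Bethe likelihood of a wrong model can be a poor approximation and still be a sound basis for model selection, because its error never carries it past the truth by order $n$. Theorem 3 does not refer to block models, and applies to beliefs over any finite alphabet.

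The results have three limitations. The $o(n)$ terms are not explicit, so they calibrate tests on the scale of error exponents and do not give limiting distributions. A wrong model can tie with the truth, as in §2.2, and we have excluded ties only where the degree distribution does so. Finally, the upper bounds hold for every fixed point, but the lower bounds concern the global maximum in (2), which belief propagation may fail to find.

## Appendix A. Jensen's inequality for the Bethe entropy

### A.1 Setting

Each of $n$ nodes carries at most $d_*$ half-edges. Of these, $m$ are tails and $m$ are heads, and the graph is a random bijection $M$ from tails to heads. We assume that $M$ is *spread*, meaning that no bijection has probability above $e^{O(n)}/m!$. All objects are sequences indexed by $n$, and we pass to subsequences freely.

Fix a finite set $\mathcal X$ and $\beta>0$. A *belief system* $b$ gives each node $u$ a joint law $b_u$ for one $\mathcal X$-valued variable per half-edge, with all probabilities at least $\beta$. Its marginals are written $b_h$. It is *consistent* on a subgraph $G$ if $b_h=b_{h'}=:b_e$ for each edge $e=hh'$ of $G$.

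Constants $C$ depend only on $d_*$, $\mathcal X$ and $\beta$. Kullback–Leibler divergences $D$ between beliefs are bounded, Lipschitz and comparable to squared Euclidean distances. For $b$ and $c$ consistent on $G$, put

$$
s_G(b,c)=\frac1n\sum_{e\in G}D(b_e\|c_e),\qquad 
\Delta_G(b,c)=s_G(b,c)-\frac1n\sum_{u\in G}D(b_u\|c_u).
$$

If $G$ is a tree and $h$ is an unused half-edge at its root, then

$$
n\Delta_G(b,c)+D(b_h\|c_h)\le0. \tag{A1}
$$

To see this, charge each edge to its endpoint farther from the root, charge $h$ to the root, and use data processing.

An *observer* is a $\sigma$-field $\mathcal F=\sigma(K,Y)$, where $K\subset M$ is a set of edges and $Y$ takes $e^{O(n)}$ values. Write $b^{\mathcal F}=E(b\mid\mathcal F)$. A random vector with $O(n)$ bounded coordinates is *diffuse* given $\mathcal F$ if the largest eigenvalue of its conditional covariance has mean $o(n)$.

**Theorem 3.** *Let $\mathcal F$ be an observer and $G$ an $\mathcal F$-measurable subgraph with edges in $K$. If $b$ is consistent on $G$ and diffuse given $\mathcal F$, then $\Delta_G(b,b^{\mathcal F})\le o_P(1)$.*

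Write $S_G(b)=\sum_{u\in G}H(b_u)-\sum_{e\in G}H(b_e)$ for the Bethe entropy. Then

$$nE\Delta_G(b,b^{\mathcal F})=ES_G(b)-ES_G(b^{\mathcal F}),$$

so Theorem 3 is Jensen's inequality for $S_G$.

### A.2 Five lemmas

A *hint* is a random variable whose number of values grows as slowly as we please.

**Lemma 1.**

*(a) Finitely many vectors can be made diffuse given finitely many $\sigma$-fields by adding one common hint.*

*(b) Suppose a vector is diffuse given $\mathcal F$. Adding a hint, or conditioning on an event whose probability decays slowly enough, keeps it diffuse and moves its conditional mean by $o_P(n^{1/2})$.*

*(c) Suppose $b$ is diffuse given $\mathcal F$ and $c$ is $\mathcal F$-measurable. Summing over any $\mathcal F$-measurable set of nodes or half-edges,*

$$
\sum D(b\|c)=\sum D(b\|b^{\mathcal F})+\sum D(b^{\mathcal F}\|c)+o_P(n).
$$

*Proof.* For (a), repeatedly reveal the signs of the leading conditional principal components. A centered component is $O(n^{1/2})$. If its variance is $\lambda n$, revealing its sign therefore lowers the total variance by a constant times $\lambda^2n$. The total variance is $O(n)$, so one of the first $j$ rounds has $E\lambda^2=O(1/j)$ for all the vectors and $\sigma$-fields.

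For (b), let $x$ be the centered vector. For any event $\mathcal A$, we have $E(1_{\mathcal A}xx^T\mid\mathcal F)\preceq\mathrm{cov}(x\mid\mathcal F)$. This controls both the shift of the mean and the new covariance.

In (c), the error is linear in $b-b^{\mathcal F}$ with bounded $\mathcal F$-measurable coefficients, so its variance is $o(n^2)$. ∎

Suppose that $\mathcal F$ knows a set $L$ of tails and a set $L'$ of heads, outside $K$, which $M$ pairs with each other. Let $J$ be the pairing. A *matched labeling* $z$ assigns to $L\cup L'$ labels from a fixed finite set, equal across each pair.

To *prepare* $\mathcal F$ for $z$, first add a hint making the indicator vector of $z$ diffuse given $\mathcal F\vee J$. Then add the laws of the $z_h$ given the enlarged $\mathcal F\vee J$, rounded to a mesh $\eta$. The second step does not change $\mathcal F\vee J$.

**Lemma 2.** *For each $\kappa>0$, if $\mathcal F$ is prepared with a fine enough mesh, then for large $n$*

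$$
\sum_{h\in L}H(z_h\mid\mathcal F)\le I(z;J\mid\mathcal F)+\kappa n.
$$

*This remains true after further functions of $\mathcal F\vee J$ with $e^{O(n)}$ values are added to $\mathcal F$.*

*Proof.* We have

$$
\log m!-O(n)\le H(M)\le O(n)+E\log|K|!+H(J\mid\mathcal F)+E\log(m-|K|-|L|)!.
$$

Hence $H(J\mid\mathcal F)\ge E\log|L|!-O(n)$. Reveal the partners of the tails in a fixed order, and let $\mathcal G_h$ be what is known just before tail $h$. The conditional laws of the successive partners then have total expected divergence $O(n)$ from the uniform laws on the remaining heads.

Let $\pi_h$ be the rounded law of $z_h$. Call a head $h'$ bad for $h$ if the law of $(z_h,z_{h'})$ given $\mathcal G_h$ is farther than a fixed multiple of $\eta$ from $\pi_h\otimes\pi_{h'}$. Diffuseness makes the conditional covariances of all pairs sum in absolute value to $o(n^2)$ on average. So the expected number of bad pairs is $o(n^2)$.

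A set of uniform measure $\alpha$ has probability at most $(D+\log2)/\log(1/\alpha)$ under a law at divergence $D$. Therefore only $o(n)$ tails, in expectation, have a bad partner.

Given that $h'$ is the partner of $h$, we have $\pi_{h'}=\pi_h$, and $(z_h,z_{h'})$ lies on the diagonal with marginal close to $\pi_h$. If $h'$ is not bad, learning this moves the law of the pair by a divergence of at least $H(\pi_h)-o_\eta(1)$. Summing over $h$ by the chain rule proves the claim. ∎

Fix numbers $\delta_j>0$ and a sequence $j_n\to\infty$. A graph is *thin* if, for each $j\le j_n$, every connected subgraph with $v\le\delta_jn$ nodes has at most $(1+1/j)(v-1)$ edges. Subgraphs of thin graphs are thin, and the girth of a thin graph tends to infinity.

Give nonnegative weights to the edges of a subgraph with at most $\delta_jn$ nodes. By Kruskal's algorithm,

$$
\text{some spanning forest omits at most a fraction }1/j\text{ of the weight.} \tag{A2}
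$$

Indeed, among the edges above any weight threshold, the greedy forest keeps a fraction at least $1/(1+1/j)$.

**Lemma 3.** *For each $\eta>0$, the $\delta_j$ and $j_n$ can be chosen so that, with probability tending to one, every subgraph of $M$ becomes thin after deleting at most $\eta n$ nodes. The number of nodes on cycles of any bounded length is $o_P(n)$.*

*Proof.* We may assume that $m$ is of order $n$. Fix $j$ and greedily delete the nodes of violating subgraphs.

A violating subgraph with at most $4j$ nodes contains a short cycle. Under the uniform law, the expected number of families of $t$ disjoint short cycles is at most $O(1)^t/t!$. This is superexponentially small when $t$ is of order $n$, so the claim about cycles holds under any spread law.

A larger violating subgraph has at least $1+1/(2j)$ edges per node. Suppose such subgraphs cover $v\ge2^{-j-1}\eta n$ nodes. Group them into at most $2/\delta_j$ classes of at most $2\delta_jn$ nodes each. A union bound over the classes and the tails of their internal edges bounds the uniform probability by

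$$
e^{O(n)}\,\delta_j^{-v}\,\delta_j^{(1+1/(2j))v}.
$$

For small $\delta_j$ this outweighs the density $e^{O(n)}$ of $M$. Finally let $j_n$ grow slowly. ∎

Given a set of half-edges unused by $G$, call one of them *clear* if the ball of radius $2R$ in $G$ around its node is a tree containing no other member of the set.

**Lemma 4.** *Let $G_i$ be obtained from $G$ by deleting all nodes at distance less than $i$ from a clear half-edge. Then*

$$
\Delta_G(b,c)+\frac1n\sum_{h\text{ clear}}D(b_h\|c_h)\le\max_{1\le i\le R}\Delta_{G_i}(b,c)+\frac{s_G(b,c)}R.
$$

*Proof.* Apply (A1) to each deleted tree. The edges joining the deleted trees to $G_i$ are disjoint for different $i$. Average over $i$. ∎

**Lemma 5.** *For each $\epsilon>0$ there are $\sigma_1>0$ and $C_\epsilon$ with the following property. For thin $G$ and $c$ consistent on $G$, there is an orthogonal projection $\Pi$ of rank $o(n)$ such that*

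$$
n\Delta_G(b,c)\le\epsilon|x|^2+C_\epsilon|\Pi x|^2
$$

*whenever $n$ is large, $b$ is consistent on $G$, and $x=(b_u-c_u)_{u\in G}$ satisfies $|x|^2\le\sigma_1n$.*

*Proof.* For an arbitrary array $x$ with marginals $x_h$, put

$$q_u(x_u)=\tfrac12\sum x_u^2/c_u,\qquad q_e(y,y')=\tfrac12\sum yy'/c_e,\qquad q_e(y)=q_e(y,y).$$

By Cauchy–Schwarz, $q_e(x_h)\le q_u(x_u)$ when $h$ is at $u$. For small $\alpha$, define a symmetric operator by

$$
\langle x,\mathcal H_Gx\rangle=(1+\alpha)\sum_uq_u(x_u)-\sum_eq_e(x_h,x_{h'})+\frac1{4\alpha}\sum_eq_e(x_h-x_{h'}).
$$

Its norm is at most some $C_\alpha$. It is positive semidefinite on a forest, by the charging argument for (A1) and the bound

$$q_e(x_h,x_{h'})\le(1+\alpha)q_e(x_h)+q_e(x_h-x_{h'})/(4\alpha).$$

Let $\Pi$ be the spectral projection of $\mathcal H_G$ onto $(-\infty,-\alpha]$. We claim that, for each $\zeta>0$, we have $|\Pi x|\le\zeta|x|$ whenever $x$ is supported on a small enough fraction of the nodes.

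Take a polynomial $\phi$, of degree $i$, with $\phi\ge1$ on $[-C_\alpha,-\alpha]$ and $|\phi|\le\zeta/2$ on $[0,C_\alpha]$. Give each edge the weight $\sum|x_u|^2$, summed over nodes within distance $i$ of it. Apply (A2) to the edges of positive weight, obtaining a forest $F$. Write $x=x'+x''$, where $x''$ is the part within distance $i$ of an omitted edge. Then $|x''|/|x|$ is as small as we please, and $\phi(\mathcal H_G)x'=\phi(\mathcal H_F)x'$. Hence $|\Pi x|\le|\phi(\mathcal H_G)x|\le\zeta|x|$, as claimed. Applied to coordinate vectors, the claim shows that $\Pi$ has rank $o(n)$.

Now let $x=b-c$. At most $\sigma_1n/\alpha^2$ nodes have $|x_u|>\alpha$. Among the first $\lceil\alpha^{-2}\rceil$ neighborhoods of this set, choose one, $U$, whose boundary edges satisfy $\sum|x_e|^2\le C\alpha^2|x|^2$. If $\sigma_1$ is small then so is $|U|/n$. By (A1) and (A2), $U$ and its boundary contribute at most $C\alpha|x|^2$ to $n\Delta_G$.

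Let $y$ be the restriction of $x$ to the other nodes. There each divergence is $1+O(\alpha)$ times the corresponding quadratic form. Their contribution is thus at most

$$
-\langle y,\mathcal H_Gy\rangle+C\alpha|x|^2\le C_\alpha|\Pi y|^2+C\alpha|x|^2.
$$

By the claim, $|\Pi y|\le|\Pi x|+\zeta|x|$. Choose $\alpha$, then $\zeta$, then $\sigma_1$. ∎

### A.3 Proof of Theorem 3

By Lemma 3 it suffices to treat thin $G$, since the deletion can be made $\mathcal F$-measurably and changes $\Delta_G$ by $O(\eta)$.

Fix the thinness parameters. Let $\rho\in[0,1]$ be the least constant such that

$$
\Delta\le\rho(s+s^2)+o_P(1),\qquad \Delta=\Delta_G(b,b^{\mathcal F}),\quad s=s_G(b,b^{\mathcal F}), \tag{A3}
$$

holds for all spread laws and all $(\mathcal F,G,b)$ as in the theorem with $G$ thin. Suppose that $\rho>0$.

Take $\sigma_1$ from Lemma 5 with $\epsilon=\rho/4$, and set

$$\sigma_0=\min(1,\sigma_1/4),\qquad B=5/(\rho\sigma_0),\qquad R=\lceil8B/\rho\rceil.$$

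Let $\tau$ be small in terms of these constants. Some instance violates (A3), with $\rho-\tau^2$ in place of $\rho$, by a fixed margin and with probability bounded below. By Lemma 1(b), we may condition so that, writing $\bar b=b^{\mathcal F}$,

$$
s_G(b,\bar b)\to\sigma>0,\qquad \Delta_G(b,\bar b)\ge(\rho-\tau^2)(\sigma+\sigma^2)-o_P(1). \tag{A4}
$$

These properties survive further conditioning on any event of probability bounded below. We write $\approx$ and $\lesssim$ for relations that hold with probability tending to one, up to an error of at most $C_R\tau^2\sigma$.

**Step 1: hiding edges.** Cut each edge of $G$ independently with probability $\tau$. Let $G^-$ be the remaining graph, $L$ and $L'$ the cut tails and heads, and $J$ their pairing.

Let $\mathcal F_*$ know $Y$, the uncut edges of $K$, the nodes and half-edges of $G$, the sets $L$ and $L'$, and $\bar b$ rounded to mesh $\tau^2\sigma$. All later observers extend $\mathcal F_*$ by variables with $e^{O(n)}$ values.

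Call such an observer $\mathcal F_0$ a *base* if, given $\mathcal F_0\vee J$, the system $b$ is diffuse with mean $\bar b+o_P(n^{1/2})$. Then $\mathcal F_*$ is a base. A base remains one after *admissible* enlargements, by which we mean adding hints, independent randomness, or functions of $\mathcal F_0\vee J$. By adding hints to the base, we always arrange that $b$ is diffuse given the observers under discussion.

For an observer $\mathcal S$, measure what it does not know by

$$
t(\mathcal S)=s_{G^-}(b,b^{\mathcal S}),\qquad 
\ell(\mathcal S)=\frac1n\sum_{h\in L}D(b_h\|b^{\mathcal S}_h),\qquad 
r(\mathcal S)=\frac1n\sum_{h\in L'}D(b_h\|b^{\mathcal S}_h).
$$

By Lemma 1(c), these decrease, up to $o_P(1)$, as $\mathcal S$ grows. For a base, $t\approx(1-\tau)\sigma$ and $\ell\approx r\approx\tau\sigma$.

Call $\mathcal S$ *informed* if $t(\mathcal S)\le B\tau\sigma$. Call it *blind* if $t(\mathcal S)\ge(1-\tau-B\tau)\sigma$.

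**Step 2: consequences of extremality.** Let $\mathcal F_0\subset\mathcal S_1\subset\mathcal S_2$, with $\mathcal F_0$ a base. On $G^-$, consider the three pairs

$$(b^{\mathcal S_1},b^{\mathcal F_0}),\qquad(b^{\mathcal S_2},b^{\mathcal S_1}),\qquad(b,b^{\mathcal S_2}).$$

Denote their values of $\Delta$ and $s$ by $\Delta_i$ and $s_i$. Conditional averaging reduces covariance, so (A3) applies to each pair. By Lemma 1(c) and (A4),

$$
s_1+s_2+s_3\approx(1-\tau)\sigma,\qquad 
\rho(\sigma+\sigma^2)\lesssim\tau\sigma+\Delta_1+\Delta_2+\Delta_3. \tag{A5}
$$

First take $\mathcal S_1=\mathcal F_0$. Then (A3) and (A5) give $2\rho s_2s_3\lesssim\tau\sigma$, so $\min(s_2,s_3)\le4\tau/\rho$ with probability tending to one. We obtain a dichotomy:

$$
\text{if }\sigma\ge\sigma_0,\text{ each observer is blind or informed with probability tending to one.} \tag{A6}
$$

Next, for any $\sigma$, consider the event that $\mathcal S_1$ is blind and $\mathcal S_2$ is informed. Let $a_i$ be $n^{-1}$ times the sum over $L\cup L'$ of the divergences of the $i$th pair, so that $a_1+a_2+a_3\approx2\tau\sigma$.

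A cut half-edge fails to be clear with probability at most $C_R\tau$, independently of $b$. The half-edges that are not clear therefore contribute $\approx0$. Apply Lemma 4 and (A3) to the first and third pairs, and (A3) to the second. Since $s_1,s_3\lesssim B\tau\sigma$, (A5) becomes

$$
a_1+a_3\lesssim(1-\rho)\tau\sigma+2B\tau\sigma/R.
$$

Thus, on this event and outside a set of vanishing probability,

$$
\ell(\mathcal S_1)+r(\mathcal S_1)-\ell(\mathcal S_2)-r(\mathcal S_2)\ge(1+\rho/2)\tau\sigma. \tag{A7}
$$

We will contradict (A7).

A *key* is a base $\mathcal F_0$ together with a variable $W$ such that $\mathcal F_0\vee W$ is informed with probability tending to one. A fine rounding of $b$ gives a key. The *cost* of a key is $\lim n^{-1}I(W;J\mid\mathcal F_0)$, and admissible enlargements of the base do not increase it. Let $\Sigma$ be the infimum of the cost over all keys, subsequences, and conditionings on events of probability bounded below.

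Let $z$ be a matched labeling whose values on $L'$ are determined by $\mathcal F_0$, $W$ and $z_L$. If $\mathcal F_0$ is prepared for $z$, then Lemma 2 gives

$$
\sum_{h\in L}H(z_h\mid\mathcal F_0)-H(z_L\mid\mathcal F_0,W)\le I(W;J\mid\mathcal F_0)+\kappa n. \tag{A8}
$$

This holds because $I(z;J\mid\mathcal F_0)\le I(W,z_L;J\mid\mathcal F_0)\le I(W;J\mid\mathcal F_0)+H(z_L\mid\mathcal F_0,W)$.

**Step 3: if $\sigma<\sigma_0$, then $\Sigma=0$.** Among variables $W$ with $e^{o(n)}$ values, choose one minimizing

$$\lim n^{-1}E\sum_{u\in G}|b_u-b_u^{\mathcal F_0\vee W}|^2.$$

A diagonal argument shows that the infimum is attained. Put $\mathcal S_1=\mathcal F_0$, $\mathcal S_2=\mathcal F_0\vee W$ and $x=b-b^{\mathcal S_2}$.

Let $\Pi$ be the projection of Lemma 5 for $G^-$ and $c=b^{\mathcal S_2}$. It has rank $o(n)$, so $\Pi x$ can be specified to within $o(n^{1/2})$ by one of $e^{o(n)}$ values. Minimality of $W$ forces $E|\Pi x|^2=o(n)$.

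By (A4), the node divergences of $b$ from $\bar b$ total at most $\sigma n+o_P(n)$. Lemma 1(c) and Pinsker's inequality then give $|x|^2\le4\sigma n$ with probability tending to one. Moreover $|x|^2\le2ns_3$ whenever $\Delta_3>0$. So Lemma 5 yields $\Delta_3\le\rho s_3/2+o_P(1)$.

Now (A3) and (A5) give $\rho s_3/2\lesssim\tau\sigma$. Thus $\mathcal S_2$ is informed, and $W$ is a key of cost zero.

**Step 4: if $\sigma\ge\sigma_0$, then $\Sigma=0$.** Suppose instead that $\Sigma>0$. Let $\epsilon$ be a small multiple of $\rho\sigma_0$, and let $\kappa$ be much smaller than $\epsilon^2\tau$ and $\epsilon\Sigma$. Fix a key $(\mathcal F_0,W)$ of cost at most $\Sigma+\kappa$.

Consider all admissible enlargements $\mathcal F_1$ of $\mathcal F_0$, and all matched labelings $z$ whose values on $L'$ are determined by $\mathcal W=\mathcal F_1\vee W\vee z_L$. Choose a pair for which $\lim Er(\mathcal W)$ is within $\kappa$ of its infimum.

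At each $h'\in L'$, append to $z_{h'}$ the belief $b_{h'}^{\mathcal W}$ rounded to mesh $\epsilon$, and copy it to the paired tail. Prepare $\mathcal F_1$ for the new $z$. Then add a set $\Omega\subset L$ containing each tail independently with probability $1-\epsilon$, and add a hint. Call the resulting base $\mathcal F_2$, and put

$$
\mathcal S_1=\mathcal F_2\vee z_\Omega,\qquad \mathcal S_2=\mathcal F_2\vee W\vee z_L.
$$

At each tail in $\Omega$, the observer $\mathcal S_1$ holds the rounded belief of $\mathcal W$ about the paired head. By Lemma 1(c),

$$\ell(\mathcal S_1)\le r(\mathcal W)+C\epsilon\tau+o_P(1).$$

By the choice of $\mathcal W$ and Markov's inequality, $r(\mathcal W)\le r(\mathcal S_2)+\epsilon\tau$ with probability at least $p-o(1)$, where $p=1-\kappa/(\epsilon\tau)$.

On this event the left side of (A7) is $\lesssim\tau\sigma+C\epsilon\tau$, so (A7) fails. Since $\mathcal S_2$ is informed, $\mathcal S_1$ cannot be blind. By (A6), $\mathcal S_1$ is informed with probability at least $p-o(1)$.

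Shearer's inequality (Chung et al., 1986) says that retaining each coordinate of a vector with probability $1-\epsilon$ retains, on average, at least a fraction $1-\epsilon$ of its joint entropy. Apply it to $z_L$ given $W$, and apply subadditivity to $z_\Omega$ without $W$. With (A8), this gives

$$
I(z_\Omega;W\mid\mathcal F_2)\le(1-\epsilon)(\Sigma+2\kappa)n+o(n).
$$

Draw $\tilde z$ from the law of $z_\Omega$ given $\mathcal F_2\vee W$, independently of everything else. By data processing, $I(\tilde z;J\mid\mathcal F_2)$ obeys the same bound.

When $\mathcal S_1$ is informed, its estimate of $b$ on the edges of $G^-$ is within squared distance $CB\tau\sigma n$ of $b^{\mathcal F_0\vee W}$. The triples $(\mathcal F_2,W,z_\Omega)$ and $(\mathcal F_2,W,\tilde z)$ have the same law. So the same estimator applied to $\tilde z$ is equally close, on an event $\mathcal A$ of probability at least $p-o(1)$.

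Condition on $\mathcal A$ and add a hint. By Lemma 1(c), the observer $\mathcal F_2\vee\tilde z$ has $t\le CB\tau\sigma+o_P(1)<\sigma/2$. It is therefore not blind, and by (A6) it is informed. Conditioning inflates the mutual information by at most a factor $1/\mathrm{pr}(\mathcal A)$, plus $O(1)$. We have found a key of cost at most

$$(1-\epsilon)(\Sigma+2\kappa)/p<\Sigma,$$

a contradiction.

**Step 5: $\Sigma=0$ is impossible.** Take a key $(\mathcal F_0,W)$ of cost at most $\kappa$, with $\kappa$ arbitrarily small, and put $\mathcal S=\mathcal F_0\vee W$. The base is blind, so (A7) gives

$$
\ell(\mathcal S)+r(\mathcal S)\lesssim(1-\rho/2)\tau\sigma. \tag{A9}
$$

Let $z_{h'}$ be $b^{\mathcal S}_{h'}$ rounded to mesh $\kappa$, copied to the paired tail. Let $\mathcal F_1$ be $\mathcal F_0$ prepared for $z$. By (A8) and subadditivity,

$$\sum_{h\in L}I(z_h;W\mid\mathcal F_1)\le3\kappa n.$$

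Draw $X_h$ from $b_h$. With all terms conditional on $\mathcal F_1$,

$$
H(X_h\mid W)+H(X_h\mid z_h)\ge H(X_h)+H(X_h\mid W,z_h)-I(z_h;W). \tag{A10}
$$

Subtract $2EH(b_h)$ from both sides and sum over $L$. The first term on the left contributes at most $nE\ell(\mathcal S)$. The second contributes at most $nEr(\mathcal S)+C\kappa n$, because $z_h$ is itself a predictor of $X_h$. The right side contributes at least $nE\ell(\mathcal F_1)-3\kappa n$.

Since $\ell(\mathcal F_1)\approx\tau\sigma$, we obtain

$$E\{\ell(\mathcal S)+r(\mathcal S)\}\ge\tau\sigma-C_R\tau^2\sigma-C\kappa.$$

This contradicts (A9) for small $\tau$ and $\kappa$. Hence $\rho=0$. ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Revealing the graph

**Proposition 1.** *Let $M$ be spread, with moderate degrees. Let $p$ be beliefs as in §2.2, determined by $M$. Suppose that $m^{-1}\sum_ep_e-q\to0$ in probability for some nonrandom $q$. Put $\bar p_u=Ep_u$ and $\mathcal D=\log m!-H(M)$. Then*

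$$
E\Big\{\sum_uH(p_u)-\sum_eI(p_e)\Big\}\le\sum_uH(\bar p_u)-mI(q)+\mathcal D+o(n). \tag{B1}
$$

*Proof.* We may assume that $m$ is of order $n$. Isolated nodes are covered by concavity of entropy. Splitting every node of degree above $d_*$ into leaves changes both sides by $O(n/d_*)$, so we may also assume bounded degrees.

Let $\mathcal X=\{1,\dots,k\}^2$. Define $b_u$ by drawing a label from $p_u$, and then independently drawing each incident edge's pair of labels from $p_e$ given that label. The expression in braces in (B1) equals $S_M(b)$. Subadditivity and concavity of conditional entropy give

$$
\sum_uH(Eb_u)-mH(q)\le\sum_uH(\bar p_u)-mI(q)+o(n).
$$

It therefore suffices to prove

$$
ES_M(b)\le\sum_uH(Eb_u)-mH(q)+\mathcal D+o(n). \tag{B2}
$$

Mixing each $b_u$ with a little of the uniform law preserves consistency and changes both sides by an arbitrarily small multiple of $n$. So we may assume that $b$ is a belief system.

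Assign the edges independently and uniformly to $N$ batches $J_1,\dots,J_N$, of sizes $m_j$. Let $\mathcal F_0$ know the batch of every half-edge. Let $\mathcal F_j$ also know the graph $G_j$ formed by all the nodes and the first $j$ batches. Add a hint making $b$ diffuse given every $\mathcal F_j$, and write $b^j=b^{\mathcal F_j}$.

Apply Theorem 3 and Lemma 4 to $(b^j,b^{j-1})$ on $G_{j-1}$, using the half-edges of batch $j$. Since $ED(b^j_h\|b^{j-1}_h)=E\{H(b^{j-1}_h)-H(b^j_h)\}$, we get

$$
ES_{G_j}(b^j)-ES_{G_{j-1}}(b^{j-1})\le-E\sum_{hh'\in J_j}\big\{H(b^{j-1}_h)+H(b^{j-1}_{h'})-H(b^j_h)\big\}+\varepsilon_j.
$$

The errors satisfy $\sum_j\varepsilon_j\le Cn/R+C_Rn/N+o(n)$. The first term arises because the expected divergences at each edge telescope over $j$. The second bounds the contribution of half-edges that are not clear.

Condition on $\mathcal F_{j-1}$. Choose an edge $hh'$ uniformly from $J_j$ and draw $X$ from $b_h$. Let $U$ and $U'$ be fine roundings of $b_h^{j-1}$ and $b_{h'}^{j-1}$. Up to the rounding error, the mean of the expression in braces is at least

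$$
H(X\mid U)+H(X\mid U')-H(X\mid U,U')\ge H(X)-I(U;U').
$$

Here $H(X)=H(q)+o_P(1)$.

The fraction of bijections having a given table of $(U,U')$ values is at most $n^{O(1)}e^{-m_jI(\text{table})}$. There are polynomially many tables, and mutual information is convex when the margins are fixed. Hence

$$
E\{m_jI(U;U')\}\le E\log m_j!-H(J_j\mid\mathcal F_{j-1})+O(\log n).
$$

The batch labels have entropy $m\log N$ given $M$, and at most $2m\log N$ in all. Also $E\sum_j\log m_j!=\log m!-m\log N+o(n)$. By the chain rule, the right sides therefore sum to at most $\mathcal D+o(n)$.

Finally, $b^N=b$ and $ES_{G_0}(b^0)\le\sum_uH(Eb_u)$. Sum over $j$, and take $R$ and then $N$ large, to obtain (B2). ∎

### B.2 Proof of Theorem 1

A uniform matching of half-edges is obtained by choosing $m$ tails uniformly and then a uniform bijection. By (1), it suffices to prove $E_0Z^B\le e^{o(n)}E_0Z$ for each choice of tails, along an arbitrary sequence of allowed parameters and degrees.

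Let $p$ maximize (2). Give $M$ the law proportional to $Z^B$, and condition on $x/n$ and $m^{-1}\sum_ep_e$ lying in a cell of vanishing diameter and probability $e^{-o(n)}$. This law is spread, since $\log Z^B=O(n)$, and

$$\log E_0Z^B=E\log Z^B-\mathcal D+o(n).$$

By Proposition 1, $\log E_0Z^B\le\Phi+o(n)$, where $\bar x=\sum_u\theta_u\bar p_u$ and

$$
\Phi=-\sum_uD(\bar p_u\|\gamma)+m\{\langle q,\log\omega\rangle-I(q)\}-\frac{\bar x^T\omega\bar x}{2n}.
$$

Now draw the labels independently from the $\bar p_u$. As $d$ and $\theta$ are moderate, $x=\bar x+o_P(n)$. Likewise, the label counts at the tails and heads are within $o_P(n)$ of the margins of $mq$. For such labels, a uniform bijection produces an edge table within $o(n)$ of $mq$ with probability $e^{-mI(q)-o(n)}$. Jensen's inequality, applied to the sum over labels in (1), gives

$$
\log E_0Z\ge\Phi-o(n). \tag{B3}
$$

This proves (3).

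Changing each parameter by a factor $1+O(1/n)$ changes $Q$ and $Q^B$ by bounded factors. A grid of polynomial size therefore controls the supremum over $\Theta$, and summing over $d$ gives the second claim. ∎

### B.3 Proof of Theorem 2

By Theorem 1 and the same grid, $\sup_\Theta Q^B(a)/Q(d)$ has total mass at most $e^{o(n)}$ on each moderate degree class. Markov's inequality under $P(\cdot\mid d)$ gives (4). Markov's inequality under $P$, with the second claim of Theorem 1, gives the right side of (5). The constant $C_0$ is arbitrary, so $\sum_ud_u^2=O_P(n)$ suffices.

For the left side of (5), equicontinuity of $n^{-1}\log Z$ and $n^{-1}\log Z^B$ reduces the claim to a single parameter value. Suppose that $\log Z^B\le\log Z-cn$ with probability bounded below. Condition on this event, on a suitable degree sequence, and on the most likely choice of tails. The resulting law of $M$ is spread.

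Draw $g$ from the posterior of $Q$ given $M$, and label both halves of each edge by the pair of labels at its ends. Call this matched labeling $z$. Add a hint $V$ making $g$ and $z$ diffuse given $(M,V)$. Let $p$ be the node and edge marginals of $g$ given $(M,V)$; these are valid beliefs. Let $\mathcal F$ know $V$ and the rounded marginals at all nodes and half-edges, but no edges.

Lemma 2, whose proof does not use bounded degrees, applies with $J=M$. Writing $u(h)$ for the node of $h$,

$$
\begin{aligned}
H(g\mid M,V)&=H(g,z\mid\mathcal F)-I(g,z;M\mid\mathcal F)\\
&\le\sum_uH(g_u\mid\mathcal F)+\sum_hH(z_h\mid g_{u(h)},\mathcal F)-\sum_{h\text{ tail}}H(z_h\mid\mathcal F)+\kappa n\\
&\le E\Big\{\sum_uH(p_u)-\sum_eI(p_e)\Big\}+2\kappa n,
\end{aligned}
$$

provided the rounding is fine enough.

Now $E\log Z$ equals $H(g\mid M)$ plus the expected logarithm of the summand in (1), and $H(g\mid M)\le H(g\mid M,V)+o(n)$. The linear terms of that logarithm agree in expectation with those of (2). The quadratic term agrees up to $o(n)$, because $g$ is diffuse and $\theta$ is moderate. Thus

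$$E\log Z\le E\log Z^B+2\kappa n+o(n),$$

which is a contradiction when $2\kappa<c$. ∎
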